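\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hl}{\widehat{\ell}}

\title{\bf Bandit Regret with Anonymous Local Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonstochastic bandit learner can exploit a small within-round loss range $\epsilon$ if it is told an \emph{anchor}: the loss of one unspecified arm, selected independently of its action. We ask what an anchor is worth when the unspecified arm is instead a random neighbor of the arm played. On bounded-degree graphs, the answer is determined by the eigenvalues $\lambda_k$ of the normalized Laplacian. For every range and every horizon $T$, the minimax regret is
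\[
\max_{k\ge 2}\ \min\Big\{\epsilon T,\ \sqrt{kT},\ \epsilon\,(k/\lambda_k^2)^{1/3}\,T^{2/3}\Big\}
\]
up to factors polylogarithmic in the number of arms. For anchors drawn from an arbitrary Markov chain, $1/\lambda_k$ is replaced by the time for which the chain can remember one of $k$ starting points. The resulting bound is tight up to one logarithm and a chain-independent additive term. We also show that, with four or more arms, regret of order $\epsilon\sqrt T$ is possible only if the anchor is essentially independent of the action.
\end{abstract}

\section{Introduction}

Much work in online learning seeks regret bounds that improve on benign loss sequences. One benign property is a small \emph{effective range}: within each round the losses of the $K$ arms differ by at most $\epsilon$, although their common level may move freely between rounds. With full information this gives regret $O(\epsilon\sqrt{T\log K})$ \cite{CMS}. With bandit feedback, Gerchinovitz and Lattimore \cite{GL} showed that regret of order $\sqrt{KT}$ persists even for $\epsilon$ of order $\sqrt{K/T}$.

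Cesa-Bianchi and Shamir \cite{CS} proposed a way around this obstacle. After each round, the learner is told an \emph{anchor} $a_t$, the loss of some arm whose identity is not disclosed. Subtracting $a_t$ from all losses preserves the regret and leaves numbers in $[-\epsilon,\epsilon]$, so regret $O(\epsilon\sqrt{KT})$ becomes possible. The argument requires the anchor to be chosen independently of the learner's action.

Anonymous reference values, however, often come from a peer group. A seller who promotes a product may be told how ``a comparable product'' performed that day, without being told which one. The paper \cite{CS} also equips the arms with a similarity graph, and this suggests our question: \emph{what is an anchor worth if it is the loss of an unspecified random neighbor of the arm played?}

Subtraction no longer preserves the regret. If arm $i$ is played, then $\ell_t(i)-a_t$ has mean $(L\ell_t)(i)$, where $L$ is the normalized Laplacian. The learner thus sees $L\ell_t$ with noise of size $\epsilon$, and sees $\ell_t$ behind a common fluctuation of size $1$. To use the first signal it must invert $L$, which requires playing arms it believes to be bad. The best strategy turns out to invert $L$ outside a low-dimensional subspace, and to treat that subspace as a linear bandit. This leads to the formula in the abstract. On a cycle, for instance, the minimax regret is
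\[
\min\Big\{\epsilon T,\ \ \epsilon K^{4/3}T^{2/3},\ \ \epsilon^{1/3}K^{4/9}T^{5/9},\ \ \sqrt{KT}\Big\}
\]
up to logarithms. Tori behave like expanders exactly when their dimension is at least four. Anonymity, which is free for action-independent anchors, can now cost a factor polynomial in $K$.

Section~\ref{sec:setting} defines the model. Section~\ref{sec:chain} gives upper and lower bounds for anchors drawn from any Markov chain, reversible or not, and identifies the chains that preserve the $\epsilon\sqrt T$ rate. Section~\ref{sec:graph} derives the spectral formula. The proofs are in the appendices.

\section{Setting and notation}\label{sec:setting}

Fix $K\ge2$ arms, a horizon $T$, a range $\epsilon\in(0,1]$, and a $K\times K$ stochastic matrix $P$ with zero diagonal. All of these are known to the learner. An oblivious adversary chooses $\ell_1,\dots,\ell_T\in[0,1]^K$ with $|\ell_t(i)-\ell_t(j)|\le\epsilon$ for all $t,i,j$. In round $t$ the learner plays an arm $I_t$, and an arm $J_t\sim P(I_t,\cdot)$ is drawn with fresh randomness. The learner observes $\ell_t(I_t)$ and $a_t=\ell_t(J_t)$, but not $J_t$. We study the minimax regret
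\[
\Reg=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\left(\E\sum_{t=1}^T\ell_t(I_t)-\min_i\sum_{t=1}^T\ell_t(i)\right).
\]

Let $L=\Id-P$. We write $e_v$ for the standard basis vectors and $\one$ for the all-ones vector. The letters $c,C$ denote positive universal constants that may change from line to line. For nonnegative weights $\nu$, let $\norm{f}_\nu^2=\sum_v\nu(v)f(v)^2$. We use three matrix norms:
\[
\norm{A}=\max_i\sum_v|A_{iv}|,\qquad
\kappa(A)=\sum_v\max_i|A_{iv}|,\qquad
\rho(A)=\min_\nu\max_i\Big(\sum_v\frac{A_{iv}^2}{\nu(v)}\Big)^{1/2},
\]
where $\nu$ ranges over distributions and $0/0=0$. Equivalently, $\rho(A)$ is the least number such that, for some distribution $\nu$, we have $\norm{Af}_\infty\le\rho(A)\norm{f}_\nu$ for all $f$. This is the 2-summing norm of $A$ on $\ell_\infty^K$ \cite{Pietsch}. Finally, for $\tau\in(0,\infty]$ put
\[
\phi(k,\tau)=\min\Big\{\epsilon T,\ \sqrt{kT},\ \epsilon\,(k\tau^2)^{1/3}\,T^{2/3}\Big\}.
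\]
This function is nondecreasing in both arguments, and $\phi(ak,b\tau)\le a^{1/2}b^{2/3}\phi(k,\tau)$ for $a,b\ge1$.

\section{Anchors drawn from a Markov chain}\label{sec:chain}

Running the chain for a geometric number of steps with mean $s>0$ gives the transition matrix
\[
H_s=(\Id+sL)^{-1}=\frac1{1+s}\sum_{m\ge0}\Big(\frac{s}{1+s}\Big)^mP^m .
\]
A \emph{$k$-code at time $s$} is a set $S$ of $k$ arms, together with disjoint sets of arms $(A_x)_{x\in S}$, such that $H_s(x,A_x)\ge3/4$ for every $x\in S$. In words, the starting point can be decoded from the endpoint. For $2\le k\le K$, the \emph{memory time} $\tau_k$ is the supremum of the times at which a $k$-code exists. Since $H_s(x,x)\ge1/(1+s)$, we have $\infty\ge\tau_2\ge\dots\ge\tau_K\ge1/3$. Our bounds are stated in terms of
\[
\Phi=\max_{2\le k\le K}\phi(k,\tau_k).
\]

The algorithm takes as input a matrix $M$ that partially inverts $L$. If all rows of $\Id-ML$ are equal, then $ML\ell$ recovers $\ell$ up to an additive constant, and we set $V=\{0\}$. Otherwise we let $V$ be the range of $\Id-ML$. We call $d=\dim V$ the \emph{deficiency} of $M$. By the Kiefer--Wolfowitz theorem \cite{KW}, there is a distribution $\xi$ with $\norm{h}_\infty^2\le d\norm{h}_\xi^2$ for all $h\in V$. Given $\gamma\in(0,1/6]$ and $\eta>0$, round $t$ proceeds as follows.
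\begin{enumerate}
\item Let $p_t(i)\propto\exp\big(-\eta\sum_{t'<t}\hl_{t'}(i)\big)$ and $w_t=(1-3\gamma)p_t+\gamma\xi$. Let $\Pi_t$ be the orthogonal projection onto $V$ for the norm $\norm{\cdot}_{w_t}$.
\item Form the distributions $\nu_t(v)\propto\norm{Me_v}_{w_t}$ and $\nu'(v)\propto\norm{Me_v}_\infty$ (both uniform if $M=0$).
\item Play $I_t\sim q_t=w_t+\gamma\nu_t+\gamma\nu'$.
\item Set $\hl_t=\Pi_ty_t+(\Id-\Pi_t)z_t$, where
\[
y_t=\frac{\ell_t(I_t)}{q_t(I_t)}\,e_{I_t},\qquad z_t=\frac{\ell_t(I_t)-a_t}{q_t(I_t)}\,Me_{I_t}.
\]
\end{enumerate}

\begin{theorem}\label{thm:alg}
Let $M$ have deficiency $d$, let $b=\max\{\rho(M),\sqrt K\}$, and let
\[
B=\max\Big\{\sqrt{dT\log K},\ \epsilon\,(b^2\log K)^{1/3}\,T^{2/3}\Big\}.
\]
Then $\Reg\le8B$. If $B\le\epsilon T/6$, the algorithm achieves this bound with $\gamma=B/(\epsilon T)$ and $\eta=(\log K)/(3B)$.
\end{theorem}

It remains to find a good $M$. The next lemma says that a chain which cannot store $k$ messages for long has a Laplacian that is cheap to invert outside $O(k)$ dimensions.

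\begin{lemma}\label{lem:inv}
If $\tau_k<\infty$, there is a matrix $M$ of deficiency at most $Ck$ with
\[
\rho(M)\le C(\log K)\max_{k\le j\le K}\sqrt j\,\tau_j .
\]
For $k=2$, the deficiency can be taken to be zero.
\end{lemma}

Optimizing over $k$ gives the main upper bound.

\begin{theorem}\label{thm:upper}
For all $P$, $\epsilon$ and $T$, we have $\Reg\le C\,\Phi\log K$.
\end{theorem}

\subsection{Related work}

Thune and Seldin \cite{TS} let the learner choose a second arm to observe. They obtain a leading term $\epsilon\sqrt{KT\log K}$ without knowing $\epsilon$, and prove an $\Omega(\epsilon\sqrt{KT})$ lower bound. Eldowa et al.\ \cite{Eldowa} use two or more chosen arms to exploit hierarchical similarities. With feedback graphs \cite{Alon}, the side observations depend on the action but carry labels. For that model, Koc\'ak and Carpentier \cite{KC} determine the regret for losses in $[0,1]$ at every horizon, up to logarithms. Labeled differences along the edges of a graph appear in the stochastic models of \cite{DGM,KLK}.

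None of these results covers an unlabeled, action-dependent anchor. The best explicit bound we know of for that case is $O(\min\{\epsilon T,\sqrt{KT}\})$, which ignores the anchor. Theorem~\ref{thm:tri} below parallels the classification of partial monitoring games \cite{Bartok}, but that classification does not give the sharp dependence on the game or the interplay of two noise levels. In \cite{CS} and in spectral bandits \cite{Valko}, the Laplacian constrains the losses, whereas here it describes the feedback. We use none of the Laplacian bounds withdrawn in the erratum to \cite{CS}.

Several of our tools are borrowed. The term $\Pi_ty_t$ is a form of the least-squares estimator for linear bandits \cite{BCK}. The time $\tau_2$ is a mixing time of the kind studied in \cite{ALW}, and storing messages in a Markov chain is studied in \cite{GBP}. Lemma~\ref{lem:inv} uses Shannon's random coding argument \cite{Shannon} and a splitting of the kernel in the style of \cite{Nummelin}. The trace argument behind Theorem~\ref{thm:spec} is in the spirit of \cite{ABS}. Our lower bound uses the common random shift of \cite{GL}, and makes informative arms costly as in \cite{Alon,KC}.

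\subsection{Lower bound}

Let $n_0$ be the largest number of arms $x$ whose neighborhoods $\{x\}\cup\{v:P_{xv}>0\}$ are pairwise disjoint.

\begin{theorem}\label{thm:lower}
For all $P$, $\epsilon$ and $T$, the following hold.
\begin{enumerate}
\item[(i)] $\Reg\ge c\,\phi(k,\tau_k)$ for every $k$ with $\tau_k>32$. Hence $\Reg\ge c\,\Phi$ whenever $\Phi>11\,\phi(K,1)$.
\item[(ii)] If $n_0\ge2$, then $\Reg\ge c\sqrt{n_0/K}\;\Phi$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:upper} is tight for every chain, up to the factor $\log K$ and the additive term $\phi(K,1)$. When $n_0\ge2$ is a constant fraction of $K$, the additive term is not needed.

The difficulty in the proof is that the learner samples from the whole law of $\ell_t(I_t)-a_t$, which may reveal far more than its mean. We use losses that take two values in each round, and place all information about the best arm in one global sign. The probability that two arms disagree is then the same under every hypothesis, so the law of the difference varies only through its mean.

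\subsection{When does the $\epsilon\sqrt T$ rate survive?}

Call $P$ \emph{action-independent} if there is a distribution $\mu$ such that $(1-\mu(i))P_{iv}=\mu(v)$ for all $i\ne v$. That is, the anchor arm is drawn from $\mu$, conditioned on differing from the arm played whenever that is possible.

\begin{theorem}\label{thm:tri}
Let $K\ge4$. Uniformly in $\epsilon$ and $T$, and up to factors depending only on $P$,
\[
\Reg\asymp\begin{cases}
\epsilon\sqrt T&\text{if $P$ is action-independent,}\\
\min\{\epsilon T^{2/3},\sqrt T\}&\text{if it is not, and $P$ has one recurrent class,}\\
\min\{\epsilon T,\sqrt T\}&\text{if $P$ has several recurrent classes.}
\end{cases}
\]
In the first case, $\Reg\le C\epsilon\sqrt{KT}$.
\end{theorem}

So the independence assumption of \cite{CS} is necessary for the $\epsilon\sqrt T$ rate. The first case also shows that the additive term $\phi(K,1)$ cannot be dropped for all chains. For dense chains in the regime $\Phi\le11\phi(K,1)$, we determine the dependence on $\epsilon$ and $T$ but not the sharp dependence on $P$, which remains open.

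\section{Anchors drawn from a graph}\label{sec:graph}

Now let $P$ be the simple random walk on an undirected graph with no isolated vertices. Let $0=\lambda_1\le\dots\le\lambda_K$ be the eigenvalues of $L$. With $1/0=\infty$, put
\[
\Psi=\max_{2\le k\le K}\phi(k,1/\lambda_k).
\]

\begin{theorem}\label{thm:spec}
For every such graph, $\Phi$ and $\Psi$ agree up to a factor $C(\log K)^{2/3}$. Consequently $\Reg\le C(\log K)^{5/3}\,\Psi$. If the maximum degree is $D$ and $K>D^2+1$, then also
\[
\Reg\ge\frac{c\,\Psi}{D(\log K)^{2/3}} .
\]
\end{theorem}

The graph need not be connected: $m\ge2$ components contribute the term $\min\{\epsilon T,\sqrt{mT}\}$. On bounded-degree expanders, $\Psi$ is of order $\phi(K,1)=\min\{\epsilon T,\epsilon K^{1/3}T^{2/3},\sqrt{KT}\}$. On other graphs the maximizing $k$ moves through the spectrum as $T$ grows, which produces further exponents.

\begin{corollary}
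Consider the discrete torus of fixed dimension $n$, with $K$ vertices and equal sides of length at least $6$. Up to factors polylogarithmic in $K$, the minimax regret is $\phi(K,1)$ for $n\ge4$, and for $n\le3$ it is
\[
\min\Big\{\epsilon T,\ \ \epsilon K^{\frac4{3n}}T^{\frac23},\ \ \epsilon^{\frac{3n}{n+8}}K^{\frac4{n+8}}T^{\frac{n+4}{n+8}},\ \ \sqrt{KT}\Big\}.
\]
\end{corollary}

Indeed, here $\lambda_k\asymp(k/K)^{2/n}$ for $k\ge2$, so $k/\lambda_k^2\asymp K^{4/n}k^{1-4/n}$. For $n\ge4$ the last expression is largest at $k=K$. For $n\le3$ it decreases in $k$, and the two $k$-dependent terms of $\phi$ cross at $k=(\epsilon^6T)^{n/(n+8)}K^{8/(n+8)}$. Restricting this value to $[2,K]$ gives the formula.

\begin{remark}
With an action-independent anchor, revealing $J_t$ does not improve the $\epsilon\sqrt{KT}$ rate, by the lower bound of \cite{TS}. On the cycle it helps a great deal. The signal $(\ell_t(I_t)-a_t)\one_{J_t=I_t+1}$ has conditional mean $(\ell_t(I_t)-\ell_t(I_t+1))/2$. Use it in $z_t$ with $M_{iv}=2\cdot\one_{i\le v<K}$, for which $\rho(M)\le2K$. The proof of Theorem~\ref{thm:alg} with $d=0$ then gives regret $O(\epsilon(KT)^{2/3}(\log K)^{1/3})$. For $T\ge K^4$ and sufficiently small $\epsilon$, anonymity therefore costs a factor of at least $K^{2/3}$, up to logarithms.
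\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:alg}}

Every learner has regret at most $\epsilon T$, so assume $B\le\epsilon T/6$. Write $\Lambda=\log K$. Since $B=\epsilon\gamma T$, the definition of $B$ gives
\begin{equation}\label{eq:tune}
d\le\frac{B^2}{T\Lambda},\qquad b^2\le\frac{\gamma^3T}{\Lambda}.
\end{equation}
We condition on the past and drop the index $t$, except on $\nu_t$. Note that $q\ge w\ge p/2>0$.

\paragraph{Mean.} We have $\E y=\ell$ and $\E z=ML\ell$, so $\E\hl=\ell-(\Id-\Pi)(\Id-ML)\ell$. If $d\ge1$, the subtracted vector is zero. If $d=0$, it is a multiple of $\one$. In both cases $\E\langle p-e_i,\hl\rangle=\langle p-e_i,\ell\rangle$ for every $i$.

\paragraph{The term $\Pi y$.} Since $w\ge\gamma\xi$,
\begin{equation}\label{eq:kw}
\norm{h}_\infty\le\sqrt{d/\gamma}\,\norm{h}_w\qquad\text{for all }h\in V .
\end{equation}
Let $h_1,\dots,h_d$ be a $w$-orthonormal basis of $V$. By \eqref{eq:kw}, $\sum_jh_j(v)^2\le d/\gamma$ for every $v$. Moreover,
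\[
\norm{\Pi y}_w^2=\Big(\frac{w(I)\ell(I)}{q(I)}\Big)^2\sum_jh_j(I)^2\le\frac{w(I)}{q(I)}\sum_jh_j(I)^2 .
\]
Hence $\E\norm{\Pi y}_w^2\le d$ and, using \eqref{eq:kw} again, $\norm{\Pi y}_\infty\le d/\gamma$.

\paragraph{The term $z$.} Let $\nu$ attain $\rho(M)$. As $w$ has mass at most one, Cauchy--Schwarz gives
\[
\sum_v\norm{Me_v}_w\le\Big(\sum_iw(i)\sum_v\frac{M_{iv}^2}{\nu(v)}\Big)^{1/2}\le b,
\qquad
\sum_v\norm{Me_v}_\infty\le b\sum_v\sqrt{\nu(v)}\le b\sqrt K\le b^2 .
\]
Therefore $q(v)\ge\gamma\norm{Me_v}_w/b$ and $q(v)\ge\gamma\norm{Me_v}_\infty/b^2$. Since $|\ell(I)-a|\le\epsilon$,
\[
\norm{z}_w\le\epsilon b/\gamma,\qquad\E\norm{z}_w^2\le\epsilon^2b^2/\gamma,\qquad\norm{z}_\infty\le\epsilon b^2/\gamma .
\]

\paragraph{Conclusion.} Write $\hl=\Pi y+z-\Pi z$ and apply \eqref{eq:kw} to $\Pi z$. By \eqref{eq:tune},
\[
\norm{\hl}_\infty\le\frac d\gamma+\frac{\epsilon b^2}{\gamma}+\epsilon\sqrt{\frac{db^2}{\gamma^3}}\le(\epsilon+\gamma+\epsilon)\frac B\Lambda\le\frac1\eta .
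\]
By orthogonality and \eqref{eq:tune},
\[
\E\norm{\hl}_p^2\le2\,\E\norm{\hl}_w^2\le2\Big(d+\frac{\epsilon^2b^2}\gamma\Big)\le\frac{4B^2}{T\Lambda}.
\]
When $\eta\norm{\hl_t}_\infty\le1$ for all $t$, exponential weights satisfies $\sum_t\langle p_t-e_i,\hl_t\rangle\le\Lambda/\eta+\eta\sum_t\norm{\hl_t}_{p_t}^2$ for every $i$ (see \cite[Lemma~10]{Alon}). Also, $\langle q_t-p_t,\ell_t\rangle\le3\gamma\epsilon$. The regret is thus at most $3B+\frac43B+3B\le8B$. \qed

\section{Proofs of Lemma~\ref{lem:inv} and Theorem~\ref{thm:upper}}

We use three elementary inequalities:
\begin{equation}\label{eq:norms}
\kappa(XAY)\le\norm{X}\kappa(A)\norm{Y},\qquad\rho(A)^2\le\norm{A}\kappa(A),\qquad\rho(A+A')\le\rho(A)+\rho(A').
\end{equation}
The first is immediate. For the second, take $\nu(v)\propto\max_i|A_{iv}|$. For the third, mix the two optimal distributions with weights proportional to $\rho(A)$ and $\rho(A')$, and use the concavity of $\nu\mapsto\norm{f}_\nu$.

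\begin{lemma}\label{lem:split}
If $s>\tau_k$, then $H_s=U+W$ for nonnegative matrices with $\kappa(U)\le2k$ and $\norm{W}\le7/8$. If $s>\tau_2$, then any two rows of $H_s$ are at total variation distance less than $3/4$.
\end{lemma}

\begin{proof}
Write $H=H_s$. For a distribution $\mu$, let $U_{iv}=\min\{H_{iv},2k\mu(v)\}$ and $\psi_i(\mu)=\sum_vU_{iv}$. It suffices to find $\mu$ with $\min_i\psi_i(\mu)\ge1/8$. Suppose there is none. Each $\psi_i$ is concave and continuous, so the minimax theorem gives a distribution $p$ with $\sum_ip(i)\psi_i(\mu)<1/8$ for every $\mu$. Take $\mu=H^\top p$ and $B_i=\{v:H_{iv}>2k\mu(v)\}$. Then $\psi_i(\mu)=H(i,B_i^c)+2k\mu(B_i)$.

Draw $x_1,\dots,x_{2k}$ independently from $p$, and form the disjoint sets $A_j=B_{x_j}\setminus\bigcup_{l\ne j}B_{x_l}$. For $l\ne j$, independence gives $\E H(x_j,B_{x_l})=\E\mu(B_{x_l})$. Hence
\[
\E\big[1-H(x_j,A_j)\big]\le\sum_ip(i)\big(H(i,B_i^c)+(2k-1)\mu(B_i)\big)<\tfrac18 .
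\]
In some realization the average of the $2k$ errors is below $1/8$, so at least $k$ indices have $H(x_j,A_j)\ge3/4$. The corresponding arms are distinct, because the sets $A_j$ are disjoint. They form a $k$-code at time $s$, a contradiction.

For the second claim, if $H(x,A)-H(y,A)\ge3/4$, then $x,y$ with the sets $A,A^c$ form a $2$-code.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Let $\beta=\max_{j\ge k}\sqrt j\,\tau_j$.

\emph{Step 1: one scale.} For $k\le j\le K$, apply Lemma~\ref{lem:split} with index $j$ and $s=2\tau_j$. From $\Id=H_s+sH_sL=U+W+sH_sL$ we obtain
\[
\Id=G_jL+Q_j,\qquad G_j=s(\Id-W)^{-1}H_s,\qquad Q_j=(\Id-W)^{-1}U .
\]
Here $\norm{G_j}\le16\tau_j$ and $\kappa(Q_j)\le16j$. The matrix $Q_j$ is nonnegative, and it is stochastic because $L\one=0$.

\emph{Step 2: all scales.} Let $j_0>j_1>\dots>j_m=k$ list the numbers $k,2k,4k,\dots$ that are at most $K$. Put $X_0=\Id$ and $X_{i+1}=X_iQ_{j_i}$. Then $X_i=X_iG_{j_i}L+X_{i+1}$, so
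\[
\Id=GL+Q,\qquad G=\sum_{i=0}^mX_iG_{j_i},\qquad Q=X_{m+1}.
\]
Each $X_i$ is stochastic. Also $\kappa(X_i)\le32j_i$ for $i\le m$; for $i=0$ this holds because $K<2j_0$. By \eqref{eq:norms}, $\rho(X_iG_{j_i})\le16\tau_{j_i}\sqrt{32j_i}$. As $m+1\le\log_2K$, we get
\[
\rho(G)\le C\beta\log K,\qquad\kappa(Q)\le16k,\qquad\rho(Q)\le4\sqrt k .
\]

\emph{Step 3: a remainder of low rank.} Let $\mu$ be the average of the uniform distribution and the distributions attaining $\rho(Q)$ and $\rho(G)$. With $a_Q=\sqrt{48k}$ and $a_G=\sqrt3\,\rho(G)$,
\[
\norm{Qf}_\infty\le a_Q\norm{f}_\mu,\qquad\norm{Gf}_\infty\le a_G\norm{f}_\mu\qquad\text{for all }f.
\]
So, as operators on $L^2(\mu)$, the matrices $Q$ and $G$ have Hilbert--Schmidt norms at most $a_Q$ and $a_G$. Let $n=4a_Q^2=192k$. Let $\Pi$ be the orthogonal projection onto the span of the top $n$ right singular vectors of $Q$ and the top $n$ of $G$ (the whole space if $n\ge K$). Put $\Pi'=\Id-\Pi$. On $L^2(\mu)$, the operator norms of $Q\Pi'$ and $G\Pi'$ are at most $1/2$ and $a_G/(2a_Q)$, respectively. Define
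\[
M=(\Id-Q\Pi')^{-1}G\Pi' .
\]
Since $\Id-Q\Pi'=G\Pi'L+G\Pi L+Q\Pi$, the matrix
\[
\Id-ML=(\Id-Q\Pi')^{-1}(G\Pi L+Q\Pi)
\]
has rank at most $4n$. Furthermore $\norm{Mf}_\mu\le(a_G/a_Q)\norm{f}_\mu$. The identity $M=G\Pi'+Q\Pi'M$ then gives $\norm{Mf}_\infty\le2a_G\norm{f}_\mu$. Thus $\rho(M)\le C\beta\log K$.

\emph{Step 4: the case $k=2$.} Let $s=2\tau_2$ and $H=H_s$. Let $\pi$ be a stationary distribution of $P$, and hence of $H$. The second part of Lemma~\ref{lem:split} implies $\norm{H^i-\one\pi^\top}\le2(3/4)^i$. So $Z=s\sum_{i\ge1}(H^i-\one\pi^\top)$ satisfies $\norm{Z}\le6s$. Because $sHL=\Id-H$ and $\pi^\top L=0$, the sum defining $ZL$ telescopes to $\Id-\one\pi^\top$. In place of Step~3, take $M=G+QZ$. Then $\Id-ML=Q\one\pi^\top=\one\pi^\top$ has equal rows, and $\rho(QZ)\le6s\sqrt{32}\le C\beta$ by \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
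If $\Phi=\epsilon T$, there is nothing to prove. If $\Phi=\sqrt{KT}$, ignore the anchors and use the $O(\sqrt{KT})$ algorithm of \cite{AB}. Otherwise, let $k$ be the least index in $\{2,\dots,K\}$ with $\sqrt{kT}>\Phi$. For $j\ge k$, the first two terms of $\phi(j,\tau_j)$ exceed $\Phi$, so
\[
\epsilon\,(j\tau_j^2)^{1/3}T^{2/3}\le\Phi .
\]
In particular $\tau_k<\infty$. Take $M$ from Lemma~\ref{lem:inv}. Since $\tau_K\ge1/3$, we have $b\le C(\log K)\max_{j\ge k}\sqrt j\,\tau_j$, so the second term of $B$ is at most $C\Phi\log K$. The first term vanishes if $k=2$. If $k\ge3$, it is at most $C\Phi\sqrt{\log K}$, because $\sqrt{(k-1)T}\le\Phi$. Theorem~\ref{thm:alg} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

All our lower bounds for local anchors come from the following lemma.

\begin{lemma}\label{lem:hide}
Let $S$ be a set of $n\ge2$ arms, and let $F$ be a $K\times n$ matrix with columns $(f_x)_{x\in S}$. Suppose that for some $r\in(0,\infty]$ and $\theta\in(0,1]$:
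\begin{enumerate}
\item[(a)] $\norm{F}\le1$ and $\norm{LF}\le1/r$;
\item[(b)] $(Lf_x)(y)=0$ for all $x,y\in S$;
\item[(c)] $f_x(x)-f_x(y)\ge\theta$ for all distinct $x,y\in S$.
\end{enumerate}
Then $\Reg\ge\theta\,\phi(n,r)/1024$.
\end{lemma}

\begin{proof}
Let $\delta=\phi(n,r)/(16\epsilon T)\le1/16$ and $m(v)=\one_{v\notin S}$.

\emph{The losses.} We define a null law $\Pr_0$ and alternatives $\Pr_x$ for $x\in S$, each independent and identical across rounds. In a round, first draw independent uniform signs $(\zeta_y)_{y\in S}$. Given these, draw independent signs $u_1,\dots,u_K,\omega$. The sign $u_v$ has conditional mean
\[
\tfrac14\Big(m(v)-\sum_{y\in S}\zeta_yf_y(v)\Big)\in\big[-\tfrac12,\tfrac12\big].
\]
The global sign $\omega$ has conditional mean $\frac12$ under $\Pr_0$, and $\frac12+\delta\zeta_x$ under $\Pr_x$. Independently, draw $Z$ with density $g(z)=6\,(1-4|z-\frac12|)_+^2$. Set
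\[
\sigma_v=\omega u_v,\qquad\ell(v)=Z+\epsilon\sigma_v/4 .
\]
These losses lie in $[0,1]$ and have range at most $\epsilon$. Direct calculation gives
\begin{equation}\label{eq:means}
\E_0\sigma_v=m(v)/8,\qquad\E_x\sigma_v=m(v)/8-\delta f_x(v)/4 .
\end{equation}
Each product $\sigma_v\sigma_j=u_vu_j$ has the same law under all hypotheses.

\emph{Information in one round.} Suppose arm $v$ is played, and let $J\sim P(v,\cdot)$. For signs $a,b$, the probability that $(\sigma_v,\sigma_J)=(a,b)$ is
\[
w_{ab}=\tfrac14\big(1+a\,\E\sigma_v+b\,\E\sigma_J+ab\,\E[\sigma_v\sigma_J]\big).
\]
Since $J\ne v$, the two signs are independent given $(\zeta,\omega,J)$, and each takes either value with probability at least $1/4$. So $w_{ab}\ge1/16$ under every hypothesis. By \eqref{eq:means},
\[
w^x_{ab}-w^0_{ab}=-\frac\delta{16}\big(af_x(v)+b(Pf_x)(v)\big).
\]

The observation is equivalent to the pair consisting of $\ell(v)$ and $\ell(v)-\ell(J)\in\{0,\pm\epsilon/2\}$. Let $g_\pm(z)=g(z\mp\epsilon/4)$. At the two nonzero values of the difference, its density is $w_{+-}g_+$ and $w_{-+}g_-$. At the value zero, it is $w_{++}g_++w_{--}g_-$. Let $\mathrm{KL}_x(v)$ be the Kullback--Leibler divergence of the null law of the observation relative to its law under $\Pr_x$. Bounding it by the $\chi^2$ divergence,
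\[
\mathrm{KL}_x(v)\le\frac{\delta^2}{16}\left(2(Lf_x)(v)^2+(f_x+Pf_x)(v)^2\int\frac{(g_+-g_-)^2}{g_++g_-}\right).
\]
The integral is at most
\[
2\int(\sqrt{g_+}-\sqrt{g_-})^2\le2(\epsilon/2)^2\int\big((\sqrt g)'\big)^2=24\epsilon^2 .
\]
Summing over $x$ and using (a) and (b),
\begin{equation}\label{eq:kl}
\sum_{x\in S}\mathrm{KL}_x(v)\le\delta^2\Big(\frac{m(v)}{8r^2}+6\epsilon^2\Big).
\end{equation}

\emph{Regret.} Let $\Delta=\epsilon\delta\theta/16$, and let $N_v$ count the plays of arm $v$. Suppose that a learner has regret at most $\Delta T/4$ on every loss sequence. Under $\Pr_0$, each play outside $S$ costs $\epsilon/32$ in expectation, so $\sum_{v\notin S}\E_0N_v\le\delta T/2$. For the laws of the whole interaction, the chain rule and \eqref{eq:kl} give
\[
\frac1n\sum_{x\in S}\mathrm{KL}(\Pr_0\,\|\,\Pr_x)\le\frac{\delta^3T}{16nr^2}+\frac{6\delta^2\epsilon^2T}{n}\le\frac1{16^4}+\frac6{256}<\frac1{32}.
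\]
By the inequalities of Pinsker and Jensen, $\frac1n\sum_x\E_xN_x\le T/n+T/8\le5T/8$. Under $\Pr_x$, every arm other than $x$ has mean loss at least $\Delta$ above that of $x$. For arms in $S$ this follows from (c), and for the others from $\epsilon/32-\epsilon\delta/8\ge\Delta$. Some $\Pr_x$ therefore forces regret at least $3\Delta T/8$, a contradiction. Hence $\Reg\ge\Delta T/4=\theta\phi(n,r)/1024$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a $k$-code $(S,(A_x))$ at time $s$. Let $\Gamma$ be the matrix with columns $g_x=H_s\one_{A_x}$, and let a subscript $S$ denote restriction to the rows in $S$. Since the sets $A_x$ are disjoint and $Lg_x=(\one_{A_x}-g_x)/s$,
\begin{equation}\label{eq:code}
\Gamma\ge0,\qquad\norm{\Gamma}\le1,\qquad\norm{L\Gamma}\le2/s,\qquad\norm{\Gamma_S-\Id}\le1/2 .
\end{equation}
Also $g_x(x)\ge3/4$ and $g_x(y)\le1/4$ for distinct $x,y\in S$.

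For (i), suppose $s\ge32$. We modify $\Gamma$ on $S$ so that condition (b) holds. For $x\in S$, using $P_{xx}=0$,
\[
\tfrac34-\tfrac1s\le(Pg_x)(x)\le1-\tfrac34P(x,S).
\]
Hence the principal submatrix $P_{SS}$ has $\norm{P_{SS}}\le1/2$. Let $F$ agree with $\Gamma$ on the rows outside $S$, and set
\[
F_S=\Gamma_S-(\Id-P_{SS})^{-1}(L\Gamma)_S .
\]
Then $(LF)_S=0$. It follows that each row of $F$ is the average of the rows of $\Gamma$ under the law of the chain's first position outside $S$, so $\norm{F}\le1$. Moreover $\norm{F-\Gamma}\le4/s\le1/8$. This gives $\norm{LF}\le10/s$ and $f_x(x)-f_x(y)\ge1/4$ for distinct $x,y\in S$. Lemma~\ref{lem:hide} yields $\Reg\ge c\,\phi(k,s)$. Taking the supremum over times $s\ge32$ that admit a $k$-code proves the first claim. The second follows because $\tau_k\le32$ implies $\phi(k,\tau_k)\le11\phi(K,1)$.

For (ii), let $S$ consist of $n_0$ arms with disjoint neighborhoods, and let $f_x$ be the indicator of the neighborhood of $x$. Lemma~\ref{lem:hide} applies with $\theta=1$ and $r=1/2$. It gives $\Reg\ge c\sqrt{n_0/K}\,\phi(K,1)$, which together with (i) proves the claim.
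\end{proof}

\section{Proof of Theorem~\ref{thm:tri}}

\begin{lemma}\label{lem:minor}
Let $K\ge4$. If $P_{iu}P_{jv}=P_{iv}P_{ju}$ for all distinct $i,j,u,v$, then $P$ is action-independent.
\end{lemma}

\begin{proof}
Write $i\to u$ when $P_{iu}>0$. For four distinct arms, $i\to u$ and $j\to v$ imply $i\to v$ and $j\to u$.

Suppose first that there are distinct $i,j,u$ with $i\to u$ and $j\not\to u$. Then $j$ has no arc to any $v\notin\{i,j,u\}$, so $P_{ji}=1$. For $l\notin\{i,j,u\}$, an arc $l\to u$ together with $j\to i$ would force $j\to u$. Thus $l\not\to u$, and $P_{li}=1$ by the argument used for $j$. Finally, if $u\to v$ for some $v\ne i$, choose $l\notin\{i,u,v\}$. Then $l\to i$ forces $l\to v$, which is impossible. So every arm other than $i$ moves to $i$ with probability one, and $\mu=e_i$ works.

Otherwise, each column of $P$ is either zero or positive at all off-diagonal entries. For two distinct nonzero columns $u,v$, the ratio $P_{iu}/P_{iv}$ is the same for all $i\notin\{u,v\}$. These ratios multiply consistently along any triple of columns, since some row index lies outside the triple. Hence they equal $\mu(u)/\mu(v)$ for a distribution $\mu$ supported on the nonzero columns. Each row of $P$ is then proportional to $\mu$ off the diagonal, as required.
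\end{proof}

Suppose $P$ is action-independent. Given $I_t=i$, the number $(1-\mu(i))(\ell_t(i)-a_t)$ lies in $[-\epsilon,\epsilon]$ and has mean $\ell_t(i)-\langle\mu,\ell_t\rangle$. If we draw the anchors for all arms and rounds in advance, these numbers form an oblivious loss sequence. After rescaling, the algorithm of \cite{AB} has regret $O(\epsilon\sqrt{KT})$ on it, and taking expectations gives the same bound on $\Reg$. The lower bound $c\,\epsilon\sqrt T$ holds even with full information, by taking independent uniform losses in $\{0,\epsilon\}$.

Suppose $P$ is not action-independent and has one recurrent class. The kernel of $L$ is spanned by $\one$, so there is an $M$ with $ML=\Id-\one e_1^\top$. Theorem~\ref{thm:alg} with $d=0$ and the bound $O(\sqrt{KT})$ give the upper estimate. By Lemma~\ref{lem:minor}, there are distinct $i,j,u,v$ with $P_{iu}P_{jv}\ne P_{iv}P_{ju}$. Set $h(i)=1$, $h(j)=-1$, and $h=0$ outside these four arms. The equations $(Lh)(i)=(Lh)(j)=0$ can be solved for $h(u)$ and $h(v)$. For the lower estimate, apply Lemma~\ref{lem:hide} with
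\[
S=\{i,j\},\qquad f_i=-f_j=\frac{h}{2\norm{h}_\infty},\qquad r=\frac12,\qquad\theta=\frac1{\norm{h}_\infty}.
\]

If $P$ has several recurrent classes, then $\tau_2=\infty$. Theorem~\ref{thm:lower}(i) gives the lower estimate, and ignoring the anchors gives the upper one. \qed

\section{Proof of Theorem~\ref{thm:spec}}

\paragraph{Memory times from above.} We show that $\tau_k\le8\log(4K)/\lambda_k$. The matrix $L$ is self-adjoint on $L^2(\pi)$, where the distribution $\pi$ is proportional to the degrees and $\min_v\pi(v)\ge K^{-2}$. Take a $k$-code at time $s$, with $\Gamma$ as in \eqref{eq:code}. Write $e^{-sL/8}=X+Y$, where $X$ is the spectral part belonging to $\lambda_1,\dots,\lambda_{k-1}$. Then
\[
\norm{Yf}_\infty\le K\norm{Yf}_\pi\le Ke^{-s\lambda_k/8}\norm{f}_\infty .
\]
Since $e^{-uL}$ is stochastic for all $u\ge0$, we have $\norm{e^{-sL/8}\Gamma-\Gamma}\le(s/8)\norm{L\Gamma}\le1/4$. The $k\times k$ matrix $(X\Gamma)_S$ is singular, so
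\[
1\le\norm{(X\Gamma)_S-\Id}\le\tfrac12+\tfrac14+Ke^{-s\lambda_k/8}.
\]
This proves the claim, and hence $\Phi\le C(\log K)^{2/3}\Psi$.

\paragraph{Memory times from below.} Let $m=\lceil8\log K\rceil$. We show that for every $j\ge2$ there is a $k\ge\max\{2,j/100\}$ with $\tau_k\ge1/(m\lambda_j)$.

If $j<100$, take $k=2$. For $s>\tau_2$, Lemma~\ref{lem:split} shows that $H_s$ multiplies the oscillation $\max f-\min f$ of any vector by at most $3/4$. Applied to a nonconstant eigenvector for $\lambda_2$, this gives $(1+s\lambda_2)^{-1}\le3/4$. Hence $\tau_2\ge1/(3\lambda_2)\ge1/(m\lambda_j)$.

If $j\ge100$, take $k=\lfloor j/50\rfloor$. For $s>\tau_k$, split $H_s=U+W$ as in Lemma~\ref{lem:split}. Then
\[
H_s^m=W^m+\sum_{i=0}^{m-1}W^iUH_s^{m-1-i}.
\]
By \eqref{eq:norms},
\[
je^{-ms\lambda_j}\le\sum_{i=1}^K(1+s\lambda_i)^{-m}=\operatorname{tr}H_s^m\le\kappa(H_s^m)\le K(7/8)^m+16k\le17k .
\]
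As $j\ge50k>17ek$, this forces $ms\lambda_j\ge1$. So $\tau_k\ge1/(m\lambda_j)$ in this case too, and we conclude that $\Psi\le C(\log K)^{2/3}\Phi$.

\paragraph{Regret.} The upper bound now follows from Theorem~\ref{thm:upper}. A ball of radius two has at most $D^2+1$ vertices, so greedy selection gives $n_0\ge K/(D^2+1)>1$. The lower bound then follows from Theorem~\ref{thm:lower}(ii). \qed

\end{document}
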